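# The Exact Minimax Constant in Projection-Pursuit Regression with Unrestricted Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1991) proved that a sum of at most $d$ ridge functions of smoothness $p>1/2$, with well-separated directions, can be estimated with squared error at most $cn^{-2p/(2p+1)}$ for some unspecified $c$. We determine the best $c$ over Sobolev classes. The result covers every $p>0$, any number of ridge functions, arbitrary directions and every bounded, rapidly decreasing design density. A single estimator attains the constant, in probability and in mean, without knowledge of the class or the design and with only uniformly square-integrable errors. The constant is Pinsker's, with the length of the design interval replaced by a spectral integral over clusters of nearly parallel directions. We evaluate it for normal designs, where the least favorable directions change from coincident to distinct at $p=1/2$. For every $p\ge1/2$ we also construct designs for which nearly parallel directions are strictly harder than either distinct or coincident ones.

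*Key words and phrases.* Projection pursuit, Pinsker constant, sharp adaptation, ridge functions, median of means.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in R^d\times R$, $d\ge2$. The projection-pursuit model, which goes back to Friedman and Stuetzle (1981), is
$$Y=m(X)+\varepsilon,\qquad m(x)=\sum_{k=1}^K\theta_k(\beta_k^Tx),\tag{1}$$
with unknown functions $\theta_k$ and unknown directions $\beta_k\in S^{d-1}$. Write $\|g\|^2=Eg(X)^2$, $\|g\|_n^2=n^{-1}\sum_{i\le n}g(X_i)^2$ and $r_n=n^{-2p/(2p+1)}$, where $p$ is the smoothness of the $\theta_k$.

Stone (1985) obtained the rate $r_n$ when the directions are the coordinate axes. Chen (1991, Theorem 1) extended it to unknown directions: for some $c$, the empirical squared error of his spline estimator on the unit ball exceeds $cr_n$ with probability tending to zero. He assumed that $p>1/2$ is known, that $K\le d$, and that each direction makes at least a fixed angle with the span of the others. He also required a design density bounded below, and error moments of an order that grows with $d$.

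The rate is now well understood. Györfi, Kohler, Krzyżak and Walk (2002, Chapter 22) obtain it up to a logarithm without an angle constraint. Gaïffas and Lecué (2007) and Lepski and Serdyukova (2014) adapt to $p$ when $K=1$. The model selection theory of Baraud and Birgé (2014) gives adaptive risk bounds for general composite functions. These results leave the leading constant undetermined.

Exact constants originate with Pinsker (1980). They were found for univariate regression with random design by Efromovich (1996), for components of additive models by Horowitz, Klemelä and Mammen (2006), and for inner product kernels on spheres by Lu, Ding, Zhang and Lin (2024). The closest work is Golubev (1992), who constructs adaptive, asymptotically minimax estimators in an additive model with an adaptively chosen basis. We know that paper only from its abstract and from secondary accounts, and we claim no priority for the principle that separated directions can be learned at no first-order cost.

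Our subject is the full model (1), in which the directions need not belong to a basis and may approach one another as $n$ grows. The natural bandwidth is $h\asymp n^{-1/(2p+1)}$. Directions at an angle much larger than $h$ act as independent univariate problems. Directions at an angle of order $h$ interact through the conditional characteristic function of $X$ given their common projection. We compute this interaction, deduce the exact minimax constant, and attain it adaptively. We then show that the interaction can strictly increase the constant. Thus Chen's angle constraint affects the first-order risk, although it does not affect the rate. To our knowledge, both the constant for the unrestricted model and this phenomenon are new.

Section 2 defines the estimator, and Section 3 states the conditions and results. Section 4 contains the spectral analysis. The two theorems are proved in Sections 5 and 6, except for two lemmas whose proofs are given in Section 7.

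## 2. Estimation scheme

We apply Pinsker's filter to a family of ridge kernels and choose among the fits on a small validation sample. Put
$$w(t)=(1-t^{-1/2})_+,\quad w(0)=0,\qquad \psi=w^2,\qquad \eta=\frac1{\log n},\qquad \rho=\frac{(\log n)^5}{n}.$$
Functions of self-adjoint operators are defined through the spectrum. For $s>0$ let
$$\|\theta\|_{H^s}^2=\frac1{2\pi}\int(1+\omega^2)^s|\hat\theta(\omega)|^2\,d\omega,\qquad \hat\theta(\omega)=\int e^{-i\omega u}\theta(u)\,du .$$
For $A=(\beta_1,\dots,\beta_K)$, let $H_{A,s}$ be the Hilbert space with reproducing kernel
$$\kappa_{A,s}(x,y)=\sum_{k=1}^K\frac1{2\pi}\int_{-n}^n\frac{\cos(\omega\beta_k^T(x-y))}{(1+\omega^2)^s}\,d\omega .$$
Its elements are the sums $\sum_k\theta_k(\beta_k^Tx)$ with $\theta_k\in L^2(R)$ real and $\hat\theta_k$ supported in $[-n,n]$. The squared norm is the minimum of $\sum_k\|\theta_k\|_{H^s}^2$ over such representations. The diagonal value $\kappa_0=\kappa_{A,s}(x,x)$ does not depend on $x$. For $g$ regarded as an element of $H_{A,s}$, set
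$$V(g)=\kappa_0\|g\|^2_{H_{A,s}}\ \ge\ \|g\|_\infty^2,\qquad \operatorname{pen}(g)=4\rho V(g)/\eta .$$

Fix an $n^{-2}$-net of $S^{d-1}$ with at most $(3n^2)^d$ points. An *index* is a triple $(A,s,\lambda)$, where $A$ is a list of at most $\log n$ net points, $s\in\{j/n:1\le j\le n^2\}$ and $\lambda\in\{j/n^2:1\le j\le n^2\}$. There are $\exp\{O(\log^2n)\}$ indices.

Let $B$ be the smallest odd integer not less than $(\log n)^3$. Reserve the last observations as $B$ validation blocks of size $n_0=\lceil n/(\log n)^4\rceil$. The first $n_1=n-Bn_0\sim n$ observations form the training sample. If $n$ is so small that $n_1<n/2$, take $\hat m_n=0$. Otherwise proceed as follows.

1. For each index, form $Q=n_1^{-1}(\kappa_{A,s}(X_i,X_j))_{i,j\le n_1}$ and $S=w(Q/\lambda)$. The *candidate* with this index is the element of $H_{A,s}$ of least norm whose vector of training values is $S(Y_1,\dots,Y_{n_1})^T$.
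2. Let $\mathcal G$ consist of the zero function and the candidates with $V(g)\le n$. For $g,g'\in\mathcal G$, let $\Delta(g,g')$ be the median of the $B$ block averages of $(Y-g(X))^2-(Y-g'(X))^2$.
3. Let $\hat m_n$ be the first $g\in\mathcal G$, in a fixed ordering, that minimizes
$$\max_{g'\in\mathcal G}\{\Delta(g,g')+\operatorname{pen}(g)-\operatorname{pen}(g')\}.$$

The candidates exist because the range of $S$ is contained in that of $Q$.

**Remark 1.** Step 3 is a penalized form of the minmax median-of-means selector of Kwon, Lecué and Lerasle (2018); see also Lugosi and Mendelson (2016). The penalty allows unbounded regression functions and lets us control the empirical loss as well as the prediction loss. The search is exhaustive, and the estimator is meant as a theoretical benchmark.

## 3. Main result

The first condition concerns the design. It requires neither continuity nor a lower bound.

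**Condition 1.** The law $P$ of $X$ has a density $f$ with $\sup_x(1+|x|)^af(x)<\infty$ for every $a>0$.

Let $\mathcal S_K=(S^{d-1})^K$. Call a nonempty compact set $\mathcal A\subset\mathcal S_K$ *separated* if $\beta_j\ne\pm\beta_k$ for all $A\in\mathcal A$ and $j\ne k$. Chen's angle constraint defines a separated set.

**Condition 2.** For some $p>0$, $L>0$ and $K\ge1$, the function $m$ belongs to
$$\Theta=\Big\{\sum_{k=1}^K\theta_k(\beta_k^Tx):\ (\beta_1,\dots,\beta_K)\in\mathcal A,\ \sum_{k=1}^K\|\theta_k\|_{H^p}^2\le L^2\Big\},$$
where $\mathcal A$ is either $\mathcal S_K$ or a separated set.

**Condition 3.** $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)\le\sigma^2$ and $E(\varepsilon^21\{\varepsilon^2>t\}\mid X)\le\zeta(t)$, where $\sigma>0$ and $\zeta$ are fixed and $\zeta(t)\to0$ as $t\to\infty$.

We now define the constant. Put
$$\alpha=\frac1{2p},\qquad \gamma=\frac1{2\pi}\int\psi(|\xi|^{-2p})\,d\xi=\frac{2p^2}{\pi(p+1)(2p+1)},$$
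and let $f_\beta$ be the density of $\beta^TX$. A *cluster of size $k$* is a pair $(\beta,v)$ with $\beta\in S^{d-1}$ and $v=(v_1,\dots,v_k)\in(\beta^\perp)^k$. It describes $k$ directions of the approximate form $\beta+hv_j$. Associate with it the nonnegative definite $k\times k$ matrix
$$G_{\beta,v}(u,\xi)=\Big(\int_{\beta^\perp}e^{i\xi(v_j-v_l)^Ty}f(u\beta+y)\,dy\Big)_{j,l}$$
and the *effective length*
$$\ell(\beta,v)=\frac1{2\pi\gamma}\iint\operatorname{tr}\psi\big(|\xi|^{-2p}G_{\beta,v}(u,\xi)\big)\,d\xi\,du.\tag{2}$$
The integrand is at most $k1\{|\xi|^{2p}\le kf_\beta(u)\}$, so Condition 1 bounds (2) uniformly over clusters of a given size. For $k=1$, (2) equals $\ell(\beta):=\int f_\beta^\alpha$. Define
$$\ell_K=\sup\sum_i\ell(\beta^i,v^i),\tag{3}$$
where the supremum is over all lists of clusters whose sizes add up to $K$. In particular, $\ell_1=\sup_\beta\ell(\beta)$. Set $\ell(\mathcal S_K)=\ell_K$, and set $\ell(\mathcal A)=\sup_{A\in\mathcal A}\sum_k\ell(\beta_k)$ for separated $\mathcal A$. Finally, let
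$$c^*=\big[(2p+1)L^2\big]^{1/(2p+1)}\left[\frac{p\,\sigma^2\,\ell(\mathcal A)}{\pi(p+1)}\right]^{2p/(2p+1)}.\tag{4}$$

**Theorem 1.** *Suppose that Conditions 1–3 hold, and let $\|\cdot\|_*$ be either $\|\cdot\|_n$ or $\|\cdot\|$.*

(i) *The estimator of Section 2, which does not depend on $p,L,K,\mathcal A,f,\sigma$ or $\zeta$, satisfies*
$$\lim_n\ \sup_{m\in\Theta}E\big(r_n^{-1}\|\hat m_n-m\|_*^2-c^*\big)_+=0 .$$
*In particular, $\sup_{\Theta}\Pr(\|\hat m_n-m\|_*^2\ge cr_n)\to0$ for every $c>c^*$.*

(ii) *If $\varepsilon$ is $N(0,\sigma^2)$ and independent of $X$, then for every $c<c^*$,*
$$\lim_n\ \inf_{\tilde m}\ \sup_{m\in\Theta}\Pr\big(\|\tilde m-m\|_*^2\ge cr_n\big)=1,$$
*where the infimum is over all estimators, including those that use $\Theta$, $f$ and $\sigma$.*

*Consequently, under normal errors, $\inf_{\tilde m}\sup_\Theta E\|\tilde m-m\|_*^2=(c^*+o(1))r_n$.*

Every separated set has $\ell(\mathcal A)\le K\ell_1$. The next theorem compares this with the unrestricted value.

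**Theorem 2.** *Suppose that Condition 1 holds.*

(i) *We have $\ell_K\ge\max(K,K^\alpha)\ell_1$. If $p\ne1/2$, the reverse inequality holds up to a factor depending only on $p$.*

(ii) *If $X$ is normal with nonsingular covariance matrix $\Sigma$, then*
$$\ell_K=\max(K,K^\alpha)\,\ell_1,\qquad \ell_1=(2p)^{1/2}(2\pi\tau^2)^{(1-\alpha)/2},$$
*where $\tau^2$ is the largest eigenvalue of $\Sigma$ if $p\ge1/2$ and the smallest if $p<1/2$.*

(iii) *For all $p\ge1/2$, $K\ge2$ and $d\ge2$, there is a design with $\ell_K>K\ell_1$. Its density is supported on a box containing the unit ball and is bounded away from zero and infinity there.*

The same estimator also attains Chen's rate on his Hölder classes.

**Corollary 1.** *Let $f$ be bounded with bounded support, and let Condition 3 hold. Fix $p>0$ and $K\ge1$. Consider all functions (1) with arbitrary directions and with the $\theta_k$ in a fixed ball of the Hölder space of order $p$ on $R$. On this class, the conclusion of Theorem 1(i) holds with some finite constant in place of $c^*$.*

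**Remark 2.** Corollary 1, applied to the observations in the unit ball, yields the conclusion of Chen's theorem under weaker assumptions. An unbounded intercept is handled by first subtracting the mean of $\lfloor\sqrt n\rfloor$ responses that are then set aside. For Hölder balls we obtain only the rate. We make no assertion about the constant of Chen's own estimator.

**Remark 3.** For the standard normal design, $c^*$ does not depend on $d$. Removing the angle constraint then leaves $c^*$ unchanged if $p\ge1/2$, and multiplies it by $K^{(1-2p)/(1+2p)}$ if $p<1/2$.

**Remark 4.** When $p\ge1/2$, lists of clusters with $v=0$ contribute at most $K\ell_1$ to (3). For the designs of Theorem 2(iii), therefore, no arrangement of distinct or coincident directions gives the constant. The lower bound is obtained from directions whose angles are of order $n^{-1/(2p+1)}$.

## 4. Spectrum of the smoothing operators

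Condition 1 is assumed throughout. The letter $C$ denotes constants that do not depend on $n$ or on the directions. Uniformly in $\beta$, we have $f_\beta(u)\le C_a(1+|u|)^{-a}$ for every $a$. The two-dimensional marginal densities of $X$ are also uniformly bounded.

Define $J_\beta:L^2(R)\to L^2(P)$ by $(J_\beta\theta)(x)=\theta(\beta^Tx)$, so that $\|J_\beta\|\le C$. Write $b(D)$ for the Fourier multiplier with symbol $b(\omega)$. Let $T_{A,s}$ be the integral operator on $L^2(P)$ with kernel $\kappa_{A,s}$. Its nonzero eigenvalues are those of the quadratic form $\|g\|^2$ on $H_{A,s}$. Since $\psi$ is nondecreasing, the min–max principle shows that $\operatorname{tr}\psi(\cdot)$ respects the operator order.

The first lemma uses piecewise polynomial approximation in the manner of Birman and Solomyak (1967).

**Lemma 1.** *Fix an integer $q\ge1$. For all $\beta$ and all integers $N\ge1$, the operator $J_\beta(1+D^2)^{-q}J_\beta^*$ is the sum of two nonnegative operators, one of rank at most $CN$ and one of norm at most $CN^{-2q}$.*

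**Proof.** For each integer $j$ with $|j|\le\sqrt N$, divide $[j,j+1]$ into $\lceil N/(1+|j|)^2\rceil$ equal intervals. There are at most $CN$ intervals in all. The functions $\theta\in H^q$ that are orthogonal, on each interval, to the polynomials of degree less than $q$ form a closed subspace of codimension at most $CN$.

For such $\theta$, Poincaré's inequality gives $\int_I\theta^2\le C|I|^{2q}\int_I(\theta^{(q)})^2$ on each interval $I$. Since $f_\beta(u)\le C(1+|u|)^{-4q}$, we have $|I|^{2q}\sup_If_\beta\le CN^{-2q}$, and $f_\beta\le CN^{-2q}$ outside the intervals. Hence $\|J_\beta\theta\|^2\le CN^{-2q}\|\theta\|_{H^q}^2$ on the subspace. The map $(1+D^2)^{-q/2}$ is an isometry of $L^2(R)$ onto $H^q$, so splitting $H^q$ into the subspace and its orthogonal complement proves the lemma. □

Let $h=h_n\to0$ with $nh\to\infty$. Call a sequence $A_n=(\beta_{1n},\dots,\beta_{Kn})$ *regular* if $\{1,\dots,K\}$ can be partitioned into groups with the following properties.

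- Each group has unit vectors $\beta_n\to\beta$ such that $v_{kn}=(\beta_{kn}-\beta_n)/h$ converges to a limit $v_k$ for every $k$ in the group.
- If $j$ and $k$ lie in different groups, then $h^{-1}\sin\angle(\beta_{jn},\beta_{kn})\to\infty$.

Since $|\beta_n+hv_{kn}|=1$, we have $v_k\perp\beta$. Each group therefore defines a cluster.

**Lemma 2.** *If $A_n$ is regular, with clusters $(\beta^i,v^i)$, then*
$$h\operatorname{tr}\psi(T_{A_n,p}/h^{2p})\to\gamma\sum_i\ell(\beta^i,v^i).$$

**Proof.** We use the method of moments of Kac, Murdock and Szegő (1953). For a bounded even function $b\ge0$, put
$$T[b]=\sum_kT_k,\qquad T_k=J_{\beta_{kn}}b(hD)J_{\beta_{kn}}^* .$$
Then $T[b]$ is monotone in $b$ and $\|T[b]\|\le C\sup b$. Moreover, $T_{A_n,p}/h^{2p}=T[b_n]$, where
$$b_n(\xi)=(h^2+\xi^2)^{-p}\,1\{|\xi|\le nh\}.$$
We first prove that, for fixed smooth $b$ of compact support and $F(t)=t^r$, $r=1,2,\dots$,
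$$h\operatorname{tr}F(T[b])\to\frac1{2\pi}\sum_i\iint\operatorname{tr}F\big(b(\xi)G_{\beta^i,v^i}(u,\xi)\big)\,d\xi\,du.\tag{5}$$
Let $\check b(t)=(2\pi)^{-1}\int b(\xi)e^{i\xi t}d\xi$. The kernel of $T_k$ is $h^{-1}\check b(\beta_{kn}^T(x-y)/h)$, and $\operatorname{tr}T_k=\check b(0)/h$. This settles $r=1$. For $r\ge2$, expand $T[b]^r$ into words $T_{k_1}\cdots T_{k_r}$, with subscripts read cyclically.

*Words that meet two groups.* Let $j$ and $k$ lie in different groups. Plancherel's identity in the plane spanned by $\beta_{jn}$ and $\beta_{kn}$ gives
$$\operatorname{tr}(T_jT_k)=\frac1{4\pi^2}\iint b(h\omega)b(h\omega')\big|Ee^{i(\omega\beta_{jn}-\omega'\beta_{kn})^TX}\big|^2d\omega\,d\omega'\le\frac C{\sin\angle(\beta_{jn},\beta_{kn})}=o(h^{-1}).$$
A word that meets two groups has such a pair in cyclically adjacent positions. Its trace is therefore bounded in absolute value by
$$C\|T_j^{1/2}\|_{HS}\|T_j^{1/2}T_k^{1/2}\|_{HS}=C(\operatorname{tr}T_j)^{1/2}(\operatorname{tr}T_jT_k)^{1/2}=o(h^{-1}).$$

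*Words within one group.* Choose rotations $O_n\to I$ with $O_n\beta=\beta_n$. In the cyclic integral for the trace, substitute
$$x_i=O_n\big((u+ht_i)\beta+y_i\big),\qquad y_i\in\beta^\perp,\quad t_1=0.$$
The Jacobian is $h^{r-1}$. With $c_{kn}=\beta_{kn}^T\beta_n\to1$, the quantity $h\operatorname{tr}(T_{k_1}\cdots T_{k_r})$ equals
$$\int\prod_{i=1}^r\check b\big(c_{k_in}(t_i-t_{i+1})+v_{k_in}^TO_n(y_i-y_{i+1})\big)f(x_i)\ du\,dt_2\cdots dt_r\,dy_1\cdots dy_r .$$
Because $\check b$ is a Schwartz function, the product of the $\check b$ factors is at most $C\prod_{i<r}(1+|t_i-t_{i+1}|)^{-2}\prod_i(1+|y_i|)^4$ in absolute value. By Condition 1,
$$\prod_if(x_i)\le C(1+|u|)^{-2}\prod_i(1+|y_i|)^{-d-4}.$$
The integrand thus has an integrable majorant.

Rigid motions act continuously on $L^1$. So, for fixed $t_i$, the function $(u,y_i)\mapsto f(x_i)$ converges in $L^1$, and hence in measure, to $f(u\beta+y_i)$. We may therefore pass to the limit, first in the $(u,y)$ integral and then in the $t$ integral. In the limit, the $t$ integral is an $r$-fold convolution of $\check b$, equal to
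$$\frac1{2\pi}\int b(\xi)^r\exp\Big\{i\xi\sum_j(v_{k_j}-v_{k_{j-1}})^Ty_j\Big\}d\xi .$$
Integration over the $y_j$ gives $(2\pi)^{-1}\iint b^r\prod_j(G_{\beta,v})_{k_jk_{j-1}}\,d\xi\,du$. Summing over words proves (5).

The spectra of $T[b]$ and of the matrices $bG$ lie in a fixed bounded interval, and $h\operatorname{tr}T[b]$ is constant. Approximating $F(t)/t$ uniformly by polynomials therefore extends (5) to every continuous $F$ that vanishes near zero.

*Removal of the cutoff.* For small $\delta>0$, choose a smooth even $b$ with compact support in $R\setminus\{0\}$ such that $0\le b\le|\xi|^{-2p}$, with equality on the right for $\delta\le|\xi|\le1/\delta$. Fix an integer $q>p$. For large $n$,
$$(1-\delta)b\ \le\ b_n\ \le\ b+\delta^{2p}+(2\delta^2)^{q-p}(h^2+\xi^2)^{-q}.$$
Apply Lemma 1 to the last term, with $N=\lceil\delta^{(q-p)/(2q)}/h\rceil$. It shows that $T[b_n]$ is at most $T[b]+\delta'I$ plus a nonnegative operator of rank at most $CN$. Here $\delta'=C(\delta^{2p}+\delta^{q-p})$, and $C$ does not depend on $\delta$. Take $\delta$ so small that $\delta'<1/2$. Since $0\le\psi\le1$, the min–max principle gives
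$$\operatorname{tr}\psi((1-\delta)T[b])\le\operatorname{tr}\psi(T[b_n])\le CN+\operatorname{tr}\psi(T[b]+\delta'I).$$
Multiply by $h$, apply (5), and let $\delta\to0$. The integrands are dominated by $K1\{|\xi|^{2p}\le2Kf_{\beta^i}(u)\}$, so both bounds tend to $\gamma\sum_i\ell(\beta^i,v^i)$. □

**Proposition 1.** *Let $h\to0$ and $nh\to\infty$, let $\mathcal A$ be as in Condition 2, and put $\Gamma=\gamma\ell(\mathcal A)$.*

(i) *If $\operatorname{dist}(A_n,\mathcal A)\to0$, then $\limsup h\operatorname{tr}\psi(T_{A_n,p}/h^{2p})\le\Gamma$.*

(ii) *There are $A_n\in\mathcal A$ with $h\operatorname{tr}\psi(T_{A_n,p}/h^{2p})\to\Gamma$.*

**Proof.** Any subsequence has a further subsequence along which all $\beta_{kn}$ converge and all $h^{-1}\sin\angle(\beta_{jn},\beta_{kn})$ converge in $[0,\infty]$. Finiteness of the latter limit is an equivalence relation on $\{1,\dots,K\}$. Changing the sign of a direction does not change $T_{A_n,p}$. After sign changes and one more extraction, the sequence is regular. If $\mathcal A$ is separated, the original directions converge to a point of $\mathcal A$ and every group is a singleton. Lemma 2 now gives (i).

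For (ii), it suffices by (i) to show that $\liminf_n\sup_{A\in\mathcal A}h\operatorname{tr}\psi(T_{A,p}/h^{2p})\ge\Gamma$. For separated $\mathcal A$, apply Lemma 2 to constant sequences. For $\mathcal A=\mathcal S_K$, take any list of clusters $(\beta^i,v^i)$ of total size $K$. Since $d\ge2$, there are unit vectors $\beta_n^i\to\beta^i$ whose pairwise angles have sines at least $\sqrt h$ for large $n$. The vectors $\beta_n^i+hv_k^i$, normalized, form a regular sequence with the given clusters. Lemma 2 applies again. □

To pass from $T_{A,s}$ to the matrix $Q$, we use a comparison of norms of a kind that is standard in kernel regression.

**Lemma 3.** *Let $\Phi$ be a measurable map from $R^d$ to the unit ball of a separable Hilbert space, and put $g_a=\langle a,\Phi\rangle$. For large $n$ and $n/2\le\nu\le n$, with probability at least $1-16n\exp\{-3(\log n)^3/16\}$,*
$$\big|\,\|g_a\|_\nu^2-\|g_a\|^2\big|\le\eta\big(\|g_a\|^2+\rho|a|^2\big)\quad\text{for all }a.\tag{6}$$

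**Proof.** We use Theorem 7.7.1 of Tropp (2015), which reads as follows. Let $M$ be a sum of independent centered random symmetric matrices of norm at most $R$, and let $EM^2\le U$ and $v=\|U\|$. Then, for $t\ge\sqrt v+R/3$,
$$\Pr(\lambda_{\max}(M)\ge t)\le4\,\frac{\operatorname{tr}U}{v}\exp\Big\{-\frac{t^2/2}{v+Rt/3}\Big\}.$$

Suppose first that the dimension is finite. Put
$$Z_i=\big(E\Phi(X)\Phi(X)^T+\rho I\big)^{-1/2}\Phi(X_i),\qquad M=\nu^{-1}\sum_{i\le\nu}(Z_iZ_i^T-EZ_iZ_i^T).$$
Then (6) says that $\|M\|\le\eta$. We have $|Z_i|^2\le1/\rho$ and $EZ_iZ_i^T\le I$. With $R=v=1/(\nu\rho)\le2(\log n)^{-5}$, the summands have norm at most $R$, and $EM^2\le vEZ_1Z_1^T$. Adding a rank-one matrix to this bound gives $U$ with $\|U\|=v$ and $\operatorname{tr}U\le v(1+1/\rho)\le2nv$. Apply the inequality to $\pm M$ with $t=\eta$.

In general, restrict $a$ to the span of the first $N$ vectors of an orthonormal basis. As $N\to\infty$, the corresponding events decrease to the event (6). □

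## 5. Proof of Theorem 1

For the upper bounds it is enough to treat an arbitrary sequence of regression functions $m=m_n$ in the class, with errors satisfying Condition 3. Note that $\|m\|\le C$.

For nonnegative random variables $Z_n$ and a constant $a\ge0$, write
$$Z_n\preceq a\quad\text{if}\quad E(r_n^{-1/2}Z_n-a)_+^2\to0.$$
This is equivalent to $E(r_n^{-1}Z_n^2-a^2)_+\to0$. Such relations can be added, and they are unaffected by nonrandom factors $1+o(1)$.

Put $W(g)=\|g-m\|^2+\operatorname{pen}(g)$. The next two lemmas describe the selection step and a single candidate. Both are proved in Section 7.

**Lemma 4.** *With probability $1-o(n^{-2})$, every candidate $g$, whether or not it belongs to $\mathcal G$, satisfies*
$$(1-\eta)W(\hat m_n)\le(1+3\eta)W(g)+16\sigma^2\rho .$$

Consider a nonrandom sequence of indices $(A,s,\lambda)$, with candidates $g^\circ$, and nonrandom functions $m^\circ\in H=H_{A,s}$. Suppose that, for some finite $a_1,a_2,a_3\ge0$,
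$$\rho\kappa_0/\eta=o(\lambda),\qquad \limsup r_n^{-1}\lambda\|m^\circ\|_H^2\le a_1,\tag{7}$$
$$\limsup\frac{\sigma^2}{nr_n}\operatorname{tr}\psi(T_{A,s}/\lambda')\le a_2\quad\text{whenever }\lambda'/\lambda\to1,\tag{8}$$
$$\|m-m^\circ\|\preceq a_3,\qquad\|m-m^\circ\|_{n_1}\preceq a_3,\qquad\|m-m^\circ\|_n\preceq a_3.\tag{9}$$
Put $a_0=(a_1+a_2)^{1/2}$. Let $\Phi_{A,s}(x)=\kappa_0^{-1/2}\kappa_{A,s}(x,\cdot)$, and let $\mathcal E_1$ be the event (6) for this map and $\nu=n_1$. Thus on $\mathcal E_1$,
$$\big|\,\|g\|_{n_1}^2-\|g\|^2\big|\le\eta\big(\|g\|^2+\rho\kappa_0\|g\|_H^2\big)\quad\text{for all }g\in H.\tag{10}$$

**Lemma 5.** *Under (7)–(9), $1_{\mathcal E_1}\|g^\circ-m^\circ\|\preceq a_0+a_3$ and $E[1_{\mathcal E_1}\operatorname{pen}(g^\circ)]=o(r_n)$.*

**Proposition 2.** *Under (7)–(9), $\|\hat m_n-m\|_*\preceq a_0+4a_3$ for both norms.*

**Proof.** Let $\mathcal E$ be the intersection of $\mathcal E_1$, the event of Lemma 4, and the events (6) with $\nu=n$ for all the maps $2^{-1/2}(\Phi_{A',s'},\Phi_{A,s})$, where $(A',s')$ ranges over the grid. By Lemma 3 and the union bound, $\Pr(\mathcal E^c)=o(n^{-2})$.

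Since $\rho=o(r_n)$, Lemmas 4 and 5 give $1_{\mathcal E}W(\hat m_n)^{1/2}\preceq a_0+2a_3$. Hence $1_{\mathcal E}\|\hat m_n-m^\circ\|\preceq a_0+3a_3$. On $\mathcal E$ we also have
$$\|\hat m_n-m^\circ\|_n^2\le(1+\eta)\|\hat m_n-m^\circ\|^2+2\eta\rho\{V(\hat m_n)+V(m^\circ)\}.$$
Here $2\eta\rho V(\hat m_n)\le\eta^2W(\hat m_n)$, and $\rho V(m^\circ)=o(r_n)$ by (7). So $1_{\mathcal E}\|\hat m_n-m^\circ\|_n\preceq a_0+3a_3$ as well.

For large $n$, both $V(\hat m_n)$ and $V(m^\circ)$ are at most $n$. Thus $\|\hat m_n-m^\circ\|_\infty\le2\sqrt n$, and $1_{\mathcal E^c}\|\hat m_n-m^\circ\|_*\preceq0$. The triangle inequality and (9) finish the proof. □

**Proof of Theorem 1(i).** Let $\Gamma=\gamma\ell(\mathcal A)$ and define $h$ by
$$h^{2p+1}=\frac{\sigma^2\Gamma}{2pL^2n}.\tag{11}$$
Then
$$\frac{\sigma^2\Gamma}{nh}=2pL^2h^{2p},\qquad(2p+1)L^2h^{2p}=c^*r_n.\tag{12}$$

Represent $m$ as in Condition 2. Let $A$ consist of net points $\beta_k^\circ$ with $|\beta_k^\circ-\beta_k|\le n^{-2}$. Let $s$ be the largest grid value not above $p$, and let $\lambda$ be the smallest grid value not below $h^{2p}$, so that $\lambda\sim h^{2p}$. Define $\theta_k^\circ$ by restricting $\hat\theta_k$ to $[-n,n]$, and put $m^\circ(x)=\sum_k\theta_k^\circ(x^T\beta_k^\circ)$.

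We have $\|m^\circ\|_H\le L$ and $\kappa_0\le Cn^{(1-2p)_+}\log n$. Since $(1-2p)_+<1/(2p+1)$, condition (7) holds with $a_1r_n=L^2h^{2p}$.

Comparison of the symbols gives $T_{A,s}\le(1+n^2)^{1/n}T_{A,p}$, and the factor tends to one. By Proposition 1(i), condition (8) holds with $a_2r_n=\sigma^2\Gamma/(nh)$.

Finally, $\|\theta_k-\theta_k^\circ\|_{L^2(R)}\le Ln^{-p}$ and $\|(\theta_k^\circ)'\|_\infty\le Ln^{3/2}$. Since $E|X|^2<\infty$,
$$\|m-m^\circ\|^2\le C(n^{-2p}+n^{-1})=o(r_n).$$
The squared empirical norms have this expectation, so (9) holds with $a_3=0$. By (12), $a_1+a_2=c^*$, and Proposition 2 applies. □

**Proof of Theorem 1(ii).** Fix $L'<L$ so that the constant $c'$ obtained from (4) with $L'$ in place of $L$ exceeds $c$. Define $h$ by (11) with $L'$, and put $\lambda=h^{2p}$. Take $A_n$ from Proposition 1(ii), and let $H=H_{A_n,p}$.

Let $\mu_1,\dots,\mu_J$ be the eigenvalues of $T_{A_n,p}$ that exceed $\lambda$, and put $w_j=w(\mu_j/\lambda)$. There are $\phi_j\in H$, orthonormal in $L^2(P)$, with $\|\sum t_j\phi_j\|_H^2=\sum t_j^2/\mu_j$.

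The directions $A_n$ were chosen for one value of $\lambda$, so we must check that this value is the right one for them. Consider
$$\Psi_n(z)=h\operatorname{tr}\psi\big(T_{A_n,p}/(z\lambda)\big),\qquad z>0.$$
This function is convex and differentiable, and $\Psi_n'(1)=-h\sum w_j(1-w_j)$. We have $\Psi_n(1)\to\Gamma$. Proposition 1(i), applied with $z^\alpha h$ in place of $h$, gives $\limsup\Psi_n(z)\le\Gamma z^{-\alpha}$. Convexity therefore implies, for $z_1<1<z_2$,
$$\Gamma\frac{1-z_1^{-\alpha}}{1-z_1}\le\liminf\Psi_n'(1)\le\limsup\Psi_n'(1)\le\Gamma\frac{z_2^{-\alpha}-1}{z_2-1}.$$
Letting $z_1,z_2\to1$ and using $\Psi_n(1)=h\sum w_j^2$, we obtain
$$h\sum w_j(1-w_j)\to\alpha\Gamma,\qquad h\sum w_j\to(1+\alpha)\Gamma.\tag{13}$$

We now use Pinsker's prior. With independent standard normal $Z_j$, let
$$m=\sum_jt_j\phi_j,\qquad t_j=\Big\{\frac{\sigma^2w_j}{n(1-w_j)}\Big\}^{1/2}Z_j .$$
Since $1/\mu_j=(1-w_j)^2/\lambda$,
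$$\|m\|_H^2=\frac{\sigma^2}{n\lambda}\sum w_j(1-w_j)Z_j^2 .$$
By (11) and (13), the mean tends to $L'^2$ and the variance is $O(h)$. Hence $m\in\Theta$ with probability tending to one.

Every $g=\sum z_j\phi_j$ has $\|g\|_H^2\le|z|^2/\lambda$, and $\rho\kappa_0=o(\lambda)$ as before. By Lemma 3, on an event that depends only on the design and has probability tending to one, the empirical Gram matrix $\hat G$ of the $\phi_j$ satisfies $\|\hat G-I\|\le2\eta$. On this event the posterior law of $t$ is normal, with precision matrix
$$\frac n{\sigma^2}\big\{\operatorname{diag}(w_j^{-1}-1)+\hat G\big\}\le\frac{n(1+2\eta)}{\sigma^2}\operatorname{diag}(w_j^{-1}).$$

Given an estimator $\tilde m$, let $\sum\tilde t_j\phi_j$ be its $\|\cdot\|_*$-projection on the span of the $\phi_j$. Then $\|\tilde m-m\|_*^2\ge(1-2\eta)|\tilde t-t|^2$. Conditionally on the data, $t-\tilde t$ is distributed as a centered normal vector with covariance $\sigma^2\operatorname{diag}(w_j)/\{n(1+2\eta)\}$ plus an independent vector. By Anderson (1955), shifting a centered normal vector cannot increase the probability of a ball centered at the origin. Under the joint law of $m$ and the data, therefore,
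$$\Pr\big(\|\tilde m-m\|_*^2<cr_n\big)\le\Pr\Big(\frac{1-2\eta}{1+2\eta}\,\frac{\sigma^2}n\sum w_jZ_j^2<cr_n\Big)+o(1),$$
uniformly in $\tilde m$.

By (12) and (13), $\sigma^2(nr_n)^{-1}\sum w_jZ_j^2$ has mean tending to $c'>c$ and variance $O(h)$. So the right side tends to zero. Since the prior probability of $\Theta$ tends to one, (ii) follows. □

**Proof of Corollary 1.** Multiply the $\theta_k$ by a fixed smooth, compactly supported function that equals one on all projections of the support of $X$. Let $\varphi$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $\varphi_t(u)=t^{-1}\varphi(u/t)$. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives
$$\|\theta_k-\theta_k*\varphi_t\|_\infty+\|\theta_k-\theta_k*\varphi_t\|_{L^2(R)}\le Ct^p,\qquad0<t\le1 .$$
In particular, $\int_{|\omega|>1/t}|\hat\theta_k|^2\le Ct^{2p}$.

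Let $h=n^{-1/(2p+1)}$, $p'=p+1/4$ and $\theta_k^\circ=\theta_k*\varphi_h$. Define $A$ and $m^\circ$ as in the proof of Theorem 1(i). Round $p'$ down to a grid value $s$, and round $h^{2p'}$ up to a grid value $\lambda$. On the support of $X$ we have $|m-m^\circ|\le Ch^p$, which gives (9).

Summation over dyadic frequency bands gives $\|m^\circ\|_H^2\le Ch^{2(p-p')}$. Also,
$$\frac{\rho\kappa_0}{\eta\lambda}\le C(\log n)^7\,n^{-\min(1,2p')+2p'/(2p+1)}\to0 .$$
Thus (7) holds. Proposition 1(i), with $p'$ in place of $p$ and $\mathcal A=\mathcal S_K$, gives (8). Now apply Proposition 2. □

## 6. Proof of Theorem 2

**Proof of (i).** Taking $K$ clusters of size one gives $\ell_K\ge K\ell_1$. For one cluster of size $K$ with $v=0$, the only nonzero eigenvalue of $G_{\beta,v}$ is $Kf_\beta(u)$. Hence $\ell(\beta,0)=K^\alpha\ell(\beta)$.

For the reverse inequality, note that $\psi(t)\le\min(1,t)$. For a cluster of size $k$, the integrand in (2) is therefore at most
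$$k\min\{1,f_\beta(u)|\xi|^{-2p}\}\,1\{|\xi|^{2p}\le kf_\beta(u)\}.$$
When $p\ne1/2$, its integral over $\xi$ is at most $C_p\max(k,k^\alpha)f_\beta(u)^\alpha$. The function $k\mapsto\max(k,k^\alpha)$ is superadditive, so summing over clusters proves the claim. □

**Proof of (ii).** Fix a cluster of size $k$. Given $\beta^TX=u$, the component of $X$ in $\beta^\perp$ is a constant plus a centered normal vector $Z$ whose law does not depend on $u$. So $G_{\beta,v}(u,\xi)$ is unitarily equivalent to $f_\beta(u)R(\xi)$, where
$$R(\xi)_{jl}=Ee^{i\xi(v_j-v_l)^TZ}.$$
The matrix $R(\xi)$ is even in $\xi$. Let $\mu_1(\xi)\ge\dots\ge\mu_k(\xi)$ be its eigenvalues, and put $U_j=\mu_1+\dots+\mu_j$. Thus $U_0=0$ and $U_k=k$.

For $\xi'\ge\xi\ge0$ we have $R(\xi')=E[OR(\xi)O^*]$, where $O$ is diagonal with entries $\exp\{i(\xi'^2-\xi^2)^{1/2}v_j^TZ\}$. The sum of the $j$ largest eigenvalues is convex and unitarily invariant. Hence each $U_j$ is nonincreasing on $[0,\infty)$. This is an instance of the majorization theorem for Schur products of Bapat and Sunder (1985).

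Fix $u$ and $t\ge1$. Let $\xi_j$ be the largest $\xi\ge0$ with $f_\beta(u)\mu_j(\xi)\ge t\xi^{2p}$, and set $\xi_0=\xi_1$. Then $\xi_1\ge\dots\ge\xi_k$, and
$$\frac t{f_\beta(u)}\sum_{j=1}^k\xi_j^{2p}\le\sum_{j=1}^k\{U_j(\xi_j)-U_{j-1}(\xi_j)\}\le\sum_{j=1}^k\{U_j(\xi_j)-U_{j-1}(\xi_{j-1})\}=k .$$
Nonnegative numbers $y_1,\dots,y_k$ with sum at most $k$ satisfy $\sum y_j^\alpha\le\max(k,k^\alpha)$. Consequently,
$$\int\#\{j:f_\beta(u)\mu_j(\xi)\ge t|\xi|^{2p}\}\,d\xi\le2\sum_{j=1}^k\xi_j\le2\max(k,k^\alpha)\{f_\beta(u)/t\}^\alpha .$$

Multiply by $\psi'(t)$ and integrate over $t\ge1$ and over $u$. Since $2\int_1^\infty\psi'(t)t^{-\alpha}dt=2\pi\gamma$, we obtain $\ell(\beta,v)\le\max(k,k^\alpha)\ell(\beta)$. Superadditivity and (i) give the formula for $\ell_K$. Direct integration gives $\ell(\beta)=\alpha^{-1/2}(2\pi\beta^T\Sigma\beta)^{(1-\alpha)/2}$, and hence the formula for $\ell_1$. □

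**Proof of (iii).** For $0\le z\le1$, put
$$F(\xi,z)=\psi\big((1+z)|\xi|^{-2p}\big)+\psi\big((1-z)|\xi|^{-2p}\big)-2\psi\big(|\xi|^{-2p}\big).$$
Then $|F|\le2$, and $F$ vanishes if $z=0$ or $|\xi|^{2p}\ge2$. For a real random variable $Z$ with characteristic function $\chi$, let $I(Z)=\int F(\xi,|\chi(\xi)|)\,d\xi$. We first find $Z$ with $I(Z)>0$.

Let $\Lambda(t)=(1-|t|)_+$ and $M>2$. Multiply the Fejér density with characteristic function $\Lambda(M\xi)$ by $1+\cos z$. The result is the density of a variable $Z_M$ with characteristic function
$$\Lambda(M\xi)+\tfrac12\Lambda(M(\xi-1))+\tfrac12\Lambda(M(\xi+1)).$$
The three terms have disjoint supports, so
$$\frac M2I(Z_M)=\int_0^1F(t/M,1-t)\,dt+\int_{-1}^1F\big(1+t/M,\Lambda(t)/2\big)\,dt .$$
As $M\to\infty$, bounded convergence shows that the first integral tends to zero and the second to $\int_{-1}^1\psi(1+\Lambda(t)/2)\,dt>0$. Fix $M$ with $I(Z_M)>0$.

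The functional $I$ is continuous under convergence in distribution. Truncate $Z_M$ to a long interval and mix in a small uniform component. This gives $Z$ with $I(Z)>0$ whose density is supported on that interval and is bounded away from zero and infinity there.

Let $X=(U_1,\tau Z,\tau U_3,\dots,\tau U_d)$, where $\tau>0$, the $U_j$ are uniform on $[0,1]$, and all coordinates are independent. Take $\beta=e_1$ and $v=(0,e_2/\tau)$. For $u\in[0,1]$, the eigenvalues of $G_{\beta,v}(u,\xi)$ are $1\pm|\chi(\xi)|$. Thus $\ell(e_1)=1$ and $\ell(e_1,v)=2+I(Z)/(2\pi\gamma)$. Adding $K-2$ clusters of size one at $e_1$ gives
$$\ell_K\ge K+\frac{I(Z)}{2\pi\gamma}\qquad\text{for every }\tau>0.$$

On the other hand, $\alpha\le1$, so Hölder's inequality gives $\ell_1\le\delta_\tau^{1-\alpha}$, where $\delta_\tau$ is the diameter of the support of $X$. Since $\delta_\tau\to1$ as $\tau\to0$, we have $\ell_K>K\ell_1$ for small $\tau$.

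Finally, translating $X$ changes neither $\ell_K$ nor $\ell_1$. Dilating $X$ by $t$ multiplies both by $t^{1-\alpha}$, by a change of variables in (2). So the box may be taken to contain the unit ball. □

## 7. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Condition on the training sample. For $g,g'\in\mathcal G$, put $R=\|g-m\|^2$ and $R'=\|g'-m\|^2$. The variable
$$(Y-g)^2-(Y-g')^2=(g'-g)(2\varepsilon+2m-g-g')$$
has mean $R-R'$. Its second moment is at most
$$4\sigma^2\|g-g'\|^2+\|g-g'\|_\infty^2\|2m-g-g'\|^2\le\{8\sigma^2+4V(g)+4V(g')\}(R+R')=:M .$$
By Chebyshev's inequality, a block average differs from its mean by more than $2(M/n_0)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. Since $1/(\eta n_0)\le\rho$,
$$2(M/n_0)^{1/2}\le\eta(R+R')+\rho\{8\sigma^2+4V(g)+4V(g')\}=\eta\{W(g)+W(g')\}+8\sigma^2\rho .$$
There are $\exp\{O(\log^2n)\}$ pairs, and $B\ge(\log n)^3$. So, with probability $1-o(n^{-2})$, all pairs satisfy
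$$\big|\Delta(g,g')+\operatorname{pen}(g)-\operatorname{pen}(g')-W(g)+W(g')\big|\le\eta\{W(g)+W(g')\}+8\sigma^2\rho .$$

Let $g_*$ minimize $W$ over $\mathcal G$. On this event, the criterion of step 3 is at most $2\eta W(g_*)+8\sigma^2\rho$ at $g_*$. At $\hat m_n$ it is at least $(1-\eta)W(\hat m_n)-(1+\eta)W(g_*)-8\sigma^2\rho$. Comparing the two proves the claim for $g\in\mathcal G$.

A candidate outside $\mathcal G$ has $W(g)>4(\log n)^6\ge\|m\|^2=W(0)$ for large $n$. The claim therefore holds for it too. □

**Proof of Lemma 5.** Work on $\mathcal E_1$, and identify functions with their vectors of training values. Let $\hat\mu_j$ be the eigenvalues of $Q$, in decreasing order, with eigenvectors $e_j$ orthonormal for $\langle\cdot,\cdot\rangle_{n_1}$. For $g\in H$, we have $\langle g,e_j\rangle_{n_1}=0$ when $\hat\mu_j=0$, and
$$\sum_{\hat\mu_j>0}\langle g,e_j\rangle_{n_1}^2/\hat\mu_j\le\|g\|_H^2.\tag{14}$$
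Equality holds if $g$ has least norm among the functions with the same training values.

Let $\mu_j$ be the eigenvalues of $T_{A,s}$. By (10) and the min–max principle, $\hat\mu_j\le(1+\eta)\mu_j+\eta\rho\kappa_0$. If $\hat\mu_j>\lambda$, it follows that $\hat\mu_j/\lambda\le\mu_j/\lambda'$, where $\lambda'=(\lambda-\eta\rho\kappa_0)/(1+\eta)\sim\lambda$. Hence, by (8),
$$\operatorname{tr}S^2\le N_n:=\operatorname{tr}\psi(T_{A,s}/\lambda'),\qquad\limsup\frac{\sigma^2N_n}{nr_n}\le a_2.\tag{15}$$

On the training points,
$$g^\circ-m^\circ=S\varepsilon-(I-S)m^\circ+S(m-m^\circ),\qquad0\le S\le I .$$
Since $\{1-w(\mu/\lambda)\}^2\mu\le\lambda$ for all $\mu\ge0$, (14) gives
$$\|(I-S)m^\circ\|_{n_1}^2\le\lambda\|m^\circ\|_H^2.\tag{16}$$
Let $E_X$ denote expectation given the design. The cross term satisfies
$$E_X\big|\langle S\varepsilon,(I-S)m^\circ\rangle_{n_1}\big|\le\sigma\big(\lambda\|m^\circ\|_H^2/n_1\big)^{1/2}=o(r_n).\tag{17}$$

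Next consider $\varepsilon^TS^2\varepsilon=n_1\|S\varepsilon\|_{n_1}^2$, whose conditional mean is at most $\sigma^2N_n$. Its off-diagonal part is centered, with conditional variance at most $2\sigma^4\operatorname{tr}S^4\le2\sigma^4N_n$. In the diagonal part, split each $\varepsilon_i^2$ according to whether it exceeds a level $t$. Condition 3 then gives
$$E_X\big|\varepsilon^TS^2\varepsilon-E_X\varepsilon^TS^2\varepsilon\big|\le(\sqrt2\sigma^2+t)N_n^{1/2}+2\zeta(t)N_n .$$
We have $N_n=O(nr_n)$ and $nr_n\to\infty$. Letting $n\to\infty$ and then $t\to\infty$ shows that the left side is $o(nr_n)$, uniformly on $\mathcal E_1$. Together with (7), (9) and (15)–(17), this yields
$$1_{\mathcal E_1}\|g^\circ-m^\circ\|_{n_1}\preceq a_0+a_3.\tag{18}$$

The range of $S$ is spanned by the $e_j$ with $\hat\mu_j>\lambda$. So (14) and its equality case give
$$\lambda^{1/2}\|g^\circ\|_H\le\lambda^{1/2}\|m^\circ\|_H+\|S\varepsilon\|_{n_1}+\|m-m^\circ\|_{n_1}.$$
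Hence $E[1_{\mathcal E_1}\lambda\|g^\circ\|_H^2]=O(r_n)$. By (7), both $E[1_{\mathcal E_1}\operatorname{pen}(g^\circ)]$ and $E[1_{\mathcal E_1}\rho\kappa_0\|g^\circ-m^\circ\|_H^2]$ are $o(r_n)$. Finally, (10) gives
$$(1-\eta)\|g^\circ-m^\circ\|^2\le\|g^\circ-m^\circ\|_{n_1}^2+\eta\rho\kappa_0\|g^\circ-m^\circ\|_H^2,$$
and the remaining assertion follows from (18). □
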